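# A first-order proof of asymptotic normality for shift estimation on compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigot, Loubes and Vimond estimate the shifts between a fixed number of noisy images on a compact Lie group by minimizing a Fourier matching criterion. We give a short, self-contained proof of their theorems on the consistency and asymptotic normality of this estimator as the noise level tends to zero. The criterion is differentiated only once, so no Hessian has to be controlled. Asymptotic normality is obtained for a template with no symmetry and one square integrable derivative, at an interior parameter, under growth conditions on the frequency cut-off. Three of the five technical conditions of the original theorem are not used, and the other two are weakened.

## 1 Introduction

Aligning noisy copies of an unknown image is a semiparametric problem: the transformations range over a finite dimensional group, and the image is a nuisance parameter. Fourier methods for periodic curves were developed by Gamboa, Loubes and Maza [3] and by Vimond [9]. Bigot, Loubes and Vimond [1] extended them to compact Lie groups. Their main result, Theorem 2 of [1], is the asymptotic normality of the estimated shifts. It rests on a consistency result, Theorem 1 of [1]. The proofs are omitted there because of their length, and the full treatment by M-estimation is the article [2]. All hypotheses below are quoted from [1]; we have not consulted the full text of [2].

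The usual proof of such a theorem expands the gradient of the criterion around the true parameter. It requires a limit law for the gradient and the convergence of the Hessian at a random intermediate point, as in [3, Propositions 5.1 and 5.2] and [9, Propositions 4.1 and 4.2]. On a non-commutative group, the Hessian also contains second derivatives of the exponential map. The hypotheses of [1] bound series of such terms uniformly over a chart.

The aim of this note is to remove the Hessian from the argument. We write the stationarity equations as a sum of inner products between the derivative of one image and a shift of another, arranged so that *the differentiated image does not depend on the estimator*. The other factor is linearized by the fundamental theorem of calculus. Since shifts are isometries, this needs no uniform estimate on a random process, and the noise is handled by second moments.

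Several ingredients are classical. The consistency argument is the triangle inequality of minimum distance estimation (see [6]). The cross-correlation form of the criterion and its stationarity conditions are familiar in generalized Procrustes analysis [4], [7]. The absorption of the remainder that gives the rate is standard for estimating equations [8, Section 5.3]. For finite point clouds under the orthogonal group, Luo [5] has recently obtained a related expansion, with a quantitative remainder, through a Riemannian Newton step. No result of these works is used in the proofs.

Section 2 sets up the model. Section 3 states the theorems and compares their hypotheses with those of [1]. Section 4 contains the proofs, Section 5 treats spherical images, and Section 6 concludes.

## 2 The shift model and the Fourier matching criterion

### 2.1 Fourier transform, shifts and derivatives

Let $G$ be a compact Lie group of dimension $p\ge1$, with identity $e$ and Haar probability measure $dg$. Its Lie algebra $\mathcal G$ is identified with $\mathbb R^p$ through a basis $x^1,\dots,x^p$. The complex space $L^2(G)$ is given the *real* inner product $\langle a,b\rangle=\Re\int a\bar b\,dg$. Equalities of functions are understood in $L^2(G)$.

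Let $\hat G$ be the set of irreducible unitary representations, up to equivalence, and let $d_\pi$ be the dimension of $\pi$. With $\pi(a)=\int a(g)\pi(g^{-1})dg$, the Peter–Weyl theorem gives
$$a(g)=\sum_{\pi\in\hat G}d_\pi\operatorname{Tr}\big(\pi(g)\pi(a)\big),\qquad \langle a,b\rangle=\sum_{\pi\in\hat G}d_\pi\Re\langle\pi(a),\pi(b)\rangle_{HS}.\tag{1}$$

Write $(a\cdot h)(g)=a(hg)$. Each shift is an isometry, the map $h\mapsto a\cdot h$ is continuous, and
$$(a\cdot h)\cdot k=a\cdot hk,\qquad \pi(a\cdot h)=\pi(a)\pi(h).$$

For $x\in\mathcal G$, define $D_xa$ by $\pi(D_xa)=\pi(a)\,d_e\pi(x)$, where $d_e\pi$ is the differential of $\pi$ at $e$. This is linear in $x$. Let $\mathbb H^1$ be the space of those $a\in L^2(G)$ for which every $D_xa$ lies in $L^2(G)$. For $a,b\in\mathbb H^1$,
$$\langle D_xa,b\rangle=-\langle a,D_xb\rangle,\qquad\text{so that }\langle D_xa,a\rangle=0,\tag{2}$$
$$a\cdot\exp x-a=\int_0^1(D_xa)\cdot\exp(tx)\,dt.\tag{3}$$
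Both identities are read off the Fourier coefficients: the matrix $A=d_e\pi(x)$ is skew-Hermitian, and $e^A-I=\int_0^1Ae^{tA}dt$. By (3), $D_xa$ is the derivative at $t=0$ of $a\cdot\exp(tx)$. In particular it is real when $a$ is real.

### 2.2 The shift model

Fix $J\ge2$. The observations are
$$dY_j(g)=f_j(g)\,dg+\epsilon\,dW_j(g),\qquad f_j=f\cdot(h_j^*)^{-1},\qquad j=1,\dots,J.$$
The template $f\in L^2(G)$ is real and unknown, and the $W_j$ are independent real Gaussian white noises on $(G,dg)$. The vector of shifts $h^*$ belongs to a compact set $\mathcal A_0\subset\{e\}\times G^{J-1}$. All limits are taken as $\epsilon\to0$.

### 2.3 The criterion and its empirical version

Let $\hat G_\epsilon$ be finite sets increasing to $\hat G$, and let $P=P_\epsilon$ be the orthogonal projection that keeps the Fourier coefficients in $\hat G_\epsilon$. It commutes with the shifts and with $D_x$, and $Pa\to a$ for every $a\in L^2(G)$. Let $y_j$ be the function with coefficients $\pi(Y_j)=\int\pi(g^{-1})dY_j(g)$ for $\pi\in\hat G_\epsilon$, and zero otherwise.

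Define a seminorm $S$ on $L^2(G)^J$ by
$$S(b)^2=\frac1J\sum_j\Big\|b_j-\frac1J\sum_ib_i\Big\|^2=\frac1J\sum_j\|b_j\|^2-\frac1{J^2}\sum_{i,j}\langle b_j,b_i\rangle.\tag{4}$$
By (1), the matching criterion of [1] and its empirical version are
$$M(h)=S(f_1\cdot h_1,\dots,f_J\cdot h_J)^2,\qquad M_\epsilon(h)=S(y_1\cdot h_1,\dots,y_J\cdot h_J)^2.$$
The estimator $\hat h$ is any measurable minimizer of $M_\epsilon$ over $\mathcal A_0$.

## 3 Consistency and asymptotic normality

We say that $f$ has *no symmetry* if $f\cdot k=f$ implies $k=e$.

**Theorem 1.** *Suppose that $f$ has no symmetry. This is the case under the two assumptions of [1]:*

- *(a) no closed subgroup $K$ other than $\{e\}$ and $G$ satisfies $f(gk)=f(g)$ for all $k\in K$;*
- *(b) every nonzero matrix $\pi(f)$ is invertible.*

*Then $h^*$ is the unique minimizer of $M$ on $\mathcal A_0$. If moreover $\epsilon^2\sum_{\pi\in\hat G_\epsilon}d_\pi^2\to0$, then $\hat h\to h^*$ in probability.*

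The error can be measured in two ways. The intrinsic error is
$$v_j=\log\big((h_j^*)^{-1}\hat h_j\big),$$
where $\log$ is the inverse of $\exp$ near $e$. We set $v_j=0$ where the logarithm is undefined.

The second way, used in [1], is through a chart. Let $\mathcal U$ be a compact neighborhood of $0\in\mathcal G$ on which $\exp$ is a diffeomorphism onto its image, and take $\mathcal A_0=\{e\}\times\exp(\mathcal U)^{J-1}$. Write $h_j^*=\exp u_j^*$ and $\hat h_j=\exp\hat u_j$ with $u_j^*,\hat u_j\in\mathcal U$. The differential of the exponential is viewed as a map from $\mathcal G$ to $\mathcal G$:
$$d_u\exp(x)=\frac{d}{dt}\Big|_{t=0}\exp(-u)\exp(u+tx).$$

Put $E_j=d_{u_j^*}\exp$ and $A_{jk}=d_e\pi(E_jx^k)$. Let $B_{jkl}$ be the derivative of $u\mapsto d_e\pi(d_u\exp(x^k))$ at $u_j^*$ in the direction $x^l$. For $2\le i,j\le J$ and $1\le k,l\le p$, the matrices of [1] have entries
$$\Sigma_{ik,jl}=\frac4{J^2}\Big(\delta_{ij}-\frac1J\Big)\sum_{\pi\in\hat G}d_\pi\Re\langle\pi(f)A_{ik},\pi(f)A_{jl}\rangle_{HS},$$
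$$H_{ik,jl}=-\frac2J\sum_{\pi\in\hat G}d_\pi\Re\Big\{\delta_{ij}\big\langle\pi(f)(A_{jl}A_{jk}+B_{jkl}),\pi(f)\big\rangle_{HS}+\frac1J\langle\pi(f)A_{ik},\pi(f)A_{jl}\rangle_{HS}\Big\}.$$
Finally, let $\mathcal I$ be the $p\times p$ matrix defined by $x^T\mathcal Iz=\langle D_xf,D_zf\rangle$.

**Theorem 2.** *In addition to the conditions of Theorem 1, assume that*
$$f\in\mathbb H^1\qquad\text{and}\qquad\epsilon^2\sum_{\pi\in\hat G_\epsilon}d_\pi\|d_e\pi(x^k)\|_{HS}^2\to0\quad(k=1,\dots,p).\tag{5}$$
*Then $\mathcal I$ is positive definite, and the following hold.*

*(i) If $\mathcal A_0$ is a neighborhood of $h^*$ in $\{e\}\times G^{J-1}$, then $\epsilon^{-1}(v_2,\dots,v_J)$ converges in law to a centered Gaussian vector with covariance blocks $(1+\delta_{ij})\mathcal I^{-1}$.*

*(ii) In the chart setting, if $u_2^*,\dots,u_J^*$ are interior to $\mathcal U$, then $H$ and $\Sigma$ are positive definite and*
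$$\epsilon^{-1}(\hat u_j-u_j^*)_{2\le j\le J}\to N(0,H^{-1}\Sigma H^{-1})\quad\text{in law}.$$

Part (ii) contains Theorem 2 of [1]. That theorem has five technical conditions, numbered (8)–(12) there. Evaluated at the point $0\in\mathcal U$, where $d_0\exp$ is the identity, conditions [1, (9)] and [1, (11)] give
$$\sum_{\pi\notin\hat G_\epsilon}d_\pi\|\pi(f)\|_{HS}^2\|d_e\pi(x^k)\|_{HS}^2\to0,\qquad\epsilon^2\sum_{\pi\in\hat G_\epsilon}d_\pi^2\|d_e\pi(x^k)\|_{HS}^2\to0.$$
These imply (5), because $\hat G_\epsilon$ is finite, the Hilbert–Schmidt norm is submultiplicative, and $d_\pi\ge1$. The other three conditions are not needed.

That $u^*$ be interior is left implicit in [1], and it cannot be dropped. If $\mathcal U$ is an interval with right endpoint $u_2^*$, then $\hat u_2-u_2^*\le0$, which rules out the stated limit. With $\mathcal A_0=\{e\}\times G^{J-1}$, part (i) applies to every $h^*$.

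### 3.1 The case of the torus

Let $G=(\mathbb R/\mathbb Z)^p$, and keep the frequencies $\ell\in\mathbb Z^p$ with $\max_k|\ell_k|\le\ell_\epsilon$, where $\ell_\epsilon\uparrow\infty$. The sums in Theorem 1 and in (5) are of order $\ell_\epsilon^p$ and $\ell_\epsilon^{p+2}$. Writing $c_\ell$ for the Fourier coefficients of $f$, we obtain the following.

**Corollary 1.** *Let $\mathcal A_0=\{0\}\times G^{J-1}$. Suppose that $f$ has no symmetry, that $\sum_\ell|\ell|^2|c_\ell|^2<\infty$, and that $\epsilon^2\ell_\epsilon^{p+2}\to0$. Then the limit in Theorem 2(i) holds with $\mathcal I=4\pi^2\sum_\ell|c_\ell|^2\ell\ell^T$.*

The corresponding corollary of [1] requires the stronger condition $\epsilon\,\ell_\epsilon^{p+2}\to0$.

## 4 Proofs

### 4.1 The noise

Align the data with the true shifts:
$$a_j=y_j\cdot h_j^*=Pf+\epsilon\xi_j.$$
The $\xi_j$ are independent, lie in the range of $P$, and have coefficients $\pi(\xi_j)=\int\pi(g^{-1}h_j^*)dW_j(g)$ for $\pi\in\hat G_\epsilon$. Since $\pi$ is unitary, the Wiener isometry gives $\mathbb E\|\pi(\xi_j)C\|_{HS}^2=\|C\|_{HS}^2$ for every fixed matrix $C$. Hence
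$$\mathbb E\|\xi_j\|^2=\sum_{\pi\in\hat G_\epsilon}d_\pi^2,\qquad\mathbb E\|D_x\xi_j\|^2=\sum_{\pi\in\hat G_\epsilon}d_\pi\|d_e\pi(x)\|_{HS}^2.\tag{6}$$
For fixed $b\in L^2(G)$, (1) gives
$$\langle b,\xi_j\rangle=\int\Re(Pb)\big((h_j^*)^{-1}g\big)\,dW_j(g)\sim N\big(0,\|\Re Pb\|^2\big),\tag{7}$$
and this variance is at most $\|b\|^2$.

### 4.2 Proof of Theorem 1

Assume (a) and (b), and let $K$ be the closed subgroup of all $k$ with $f(gk)=f(g)$. If $K$ were $G$, a subgroup of order two in a maximal torus would violate (a). So $K=\{e\}$ by (a). Now suppose $f\cdot k=f$. Then $\pi(f)\pi(k)=\pi(f)$, so by (b), $\pi(k)=I$ whenever $\pi(f)\ne0$. The function $g\mapsto f(gk)$ therefore has coefficients $\pi(k)\pi(f)=\pi(f)$, and $k\in K$. Thus $f$ has no symmetry.

If $h_1=e$, then $M(h)=0$ means that $f\cdot(h_j^*)^{-1}h_j=f$ for all $j$, that is, $h=h^*$. Being continuous on the compact set $\{e\}\times G^{J-1}$, $M$ is bounded away from zero outside each neighborhood of $h^*$.

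Let $\Delta=\max_j\|y_j-f_j\|=\max_j\|a_j-f\|$. By (6), $\Delta\to0$ in probability. Since $S(b)\le\max_j\|b_j\|$ and shifts are isometries, $|\sqrt{M_\epsilon}-\sqrt M|\le\Delta$ everywhere. Therefore
$$\sqrt{M(\hat h)}\le\sqrt{M_\epsilon(\hat h)}+\Delta\le\sqrt{M_\epsilon(h^*)}+\Delta\le2\Delta,$$
and $\hat h\to h^*$ in probability. ∎

### 4.3 Proof of Theorem 2

If $D_xf=0$, then (3) gives $f\cdot\exp(tx)=f$ for all $t$, so $x=0$. Hence $\mathcal I$ is positive definite. By (5) and (6), for each $x\in\mathcal G$,
$$D_xa_j=PD_xf+\epsilon D_x\xi_j\to D_xf\quad\text{in }L^2(G),\text{ in probability}.\tag{8}$$

We first prove (i). Let $v=(v_1,\dots,v_J)$, with $v_1=0$, and let $k_j=\exp v_j$. By Theorem 1, $v\to0$ in probability. We may work on the event, of probability tending to one, where $\hat h_j=h_j^*k_j$ for all $j$ and $\hat h$ is interior to $\mathcal A_0$. As usual, $o_P(r)$ denotes a term whose norm is at most $r$ times a variable tending to zero in probability.

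*Step 1: the stationarity equations.* The criterion is unchanged when all the $h_j$ are multiplied on the right by the same element. So $\hat h$ is a local minimizer on all of $G^J$, and every coordinate may be varied, including the first. Fix $j$ and replace $k_j$ by $\exp(tx)k_j$. By (4), the part of the criterion that depends on $t$ is
$$-\frac2{J^2}\sum_{i\ne j}\big\langle a_j\cdot\exp(tx),\ a_i\cdot k_ik_j^{-1}\big\rangle.$$
Its derivative vanishes at $t=0$, so
$$\sum_{i\ne j}\big\langle D_xa_j,\ a_i\cdot k_ik_j^{-1}\big\rangle=0\qquad(1\le j\le J,\ x\in\mathcal G).\tag{9}$$

*Step 2: the effect of the shift.* Write $k_ik_j^{-1}=\exp z$. Since the group law is smooth, $z=v_i-v_j+o_P(|v|)$. By (3),
$$a_i\cdot\exp z-a_i=\sum_{m=1}^pz_m\int_0^1(D_{x^m}a_i)\cdot\exp(tz)\,dt.$$
Shifts being isometries, the distance from the $m$-th integral to $D_{x^m}f$ is at most
$$\|D_{x^m}a_i-D_{x^m}f\|+\sup_{0\le t\le1}\|(D_{x^m}f)\cdot\exp(tz)-D_{x^m}f\|.$$
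The first term is $o_P(1)$ by (8). So is the second, because $z\to0$ in probability and $D_{x^m}f$ is a fixed function. Thus $a_i\cdot k_ik_j^{-1}=a_i+D_{v_i-v_j}f+o_P(|v|)$. Using (8) once more,
$$\big\langle D_xa_j,\ a_i\cdot k_ik_j^{-1}\big\rangle=\langle D_xa_j,a_i\rangle+x^T\mathcal I(v_i-v_j)+o_P(|v|).\tag{10}$$

*Step 3: the effect of the noise.* Define $\eta_j\in\mathbb R^p$ by $x^T\eta_j=\langle D_xPf,\xi_j\rangle$. By (7), the $\eta_j$ are independent centered Gaussian vectors. Their covariance tends to $\mathcal I$, because $PD_xf$ tends to the real function $D_xf$. Expanding and using (2),
$$\langle D_xa_j,a_i\rangle=\epsilon\,x^T(\eta_i-\eta_j)+\epsilon\,\langle\epsilon D_x\xi_j,\xi_i\rangle.\tag{11}$$
For $i\ne j$, condition on $\xi_j$ and apply (7). With (5) and (6), this gives
$$\mathbb E\langle\epsilon D_x\xi_j,\xi_i\rangle^2\le\epsilon^2\,\mathbb E\|D_x\xi_j\|^2\to0.$$
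So the last term of (11) is $o_P(\epsilon)$.

*Step 4: solving the equations.* Put $s_j=\mathcal Iv_j+\epsilon\eta_j$. Inserting (10) and (11) into (9), for $x=x^1,\dots,x^p$, gives
$$\sum_{i=1}^Js_i-Js_j=o_P(\epsilon+|v|)\qquad(1\le j\le J).$$
Hence $s_j-s_1=o_P(\epsilon+|v|)$. Since $v_1=0$, this reads
$$v_j=\epsilon\,\mathcal I^{-1}(\eta_1-\eta_j)+o_P(\epsilon+|v|).$$
In particular $|v|\le O_P(\epsilon)+o_P(1)|v|$, so $|v|=O_P(\epsilon)$. Therefore
$$\epsilon^{-1}v_j=\mathcal I^{-1}(\eta_1-\eta_j)+o_P(1).\tag{12}$$
For $i,j\ge2$, the covariance of $\eta_1-\eta_i$ and $\eta_1-\eta_j$ tends to $(1+\delta_{ij})\mathcal I$. This proves (i).

*Step 5: the change of chart.* In the setting of (ii), $\mathcal A_0$ is a neighborhood of $h^*$, so (i) applies, and $\hat u_j\to u_j^*$ in probability. The map $u\mapsto\log(\exp(-u_j^*)\exp u)$ sends $\hat u_j$ to $v_j$ and has the invertible differential $E_j$ at $u_j^*$. So $\hat u_j-u_j^*=E_j^{-1}v_j+o_P(\epsilon)$. The limit law is therefore centered Gaussian, with covariance blocks $(1+\delta_{ij})E_i^{-1}\mathcal I^{-1}E_j^{-T}$.

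The $(J-1)\times(J-1)$ matrix $(1+\delta_{ij})$ is positive definite, with inverse $(\delta_{ij}-1/J)$. Hence this covariance is $\Gamma^{-1}$, where $\Gamma$ is the positive definite matrix with blocks
$$\Gamma_{ij}=(\delta_{ij}-1/J)\,E_i^T\mathcal IE_j.$$

It remains to recognize the formula of [1]. By (1), $\Sigma=4\Gamma/J^2$. The matrices $A_{jk}$ are skew-Hermitian, and so are the $B_{jkl}$, being derivatives of skew-Hermitian matrices. For each $\pi$, it follows that
$$\Re\big\langle\pi(f)(A_{jl}A_{jk}+B_{jkl}),\pi(f)\big\rangle_{HS}=-\Re\langle\pi(f)A_{jk},\pi(f)A_{jl}\rangle_{HS}.$$
Thus $H=2\Gamma/J$. Both matrices are positive definite, and $H^{-1}\Sigma H^{-1}=\Gamma^{-1}$. ∎

## 5 Spherical images

Section 5 of [1] considers the same white noise model and criterion on $L^2(\mathbb S^2)$, with $G=SO(3)$ and $(a\cdot h)(s)=a(hs)$. There $P$ projects onto the spherical harmonics of degree at most $\ell_\epsilon\uparrow\infty$.

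The harmonics of degree $\ell$ form a unitary representation of dimension $2\ell+1$. On it, the generator $D_x$ is skew-Hermitian with operator norm $O(\ell)$. So (2) and (3) hold on the Sobolev space $H^1(\mathbb S^2)$. Each $\xi_j$ is a standard Gaussian vector in the space of real harmonics of degree at most $\ell_\epsilon$. This gives (7), and (6) becomes
$$\mathbb E\|\xi_j\|^2=(\ell_\epsilon+1)^2,\qquad\mathbb E\|D_x\xi_j\|^2=O(\ell_\epsilon^4).$$

The proofs of consistency and of Theorem 2(i) now apply word for word. Hence, if $f\in H^1(\mathbb S^2)$ is fixed by no rotation other than $e$, if $\mathcal A_0$ is a neighborhood of $h^*$, and if $\epsilon\ell_\epsilon^2\to0$, the estimated rotations are consistent and have the limit law of Theorem 2(i).

## 6 Concluding remarks

The expansion (12) shows that the limit law of the intrinsic error does not depend on $h^*$, whether or not $G$ is commutative. The dependence of the covariance on $u^*$, discussed in Section 6 of [1], comes entirely from the chart, through the matrices $E_j$.

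The argument keeps $J$ fixed and gives no rate for the remainder in (12). It does not address semiparametric efficiency.
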